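\documentclass[aps,reprint,twocolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp Limits to Frequency Locking in Populations of Type-II Winfree Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pulse-coupled oscillators can adopt a common frequency only if their natural frequencies are not too different. We find the exact limit for the Winfree model with any Type-II phase response curve (PRC) whose delay lobe is unimodal. That is, we compute the supremum of the ratio between the largest and the smallest natural frequency of a locked population, over all nonnegative pulses, coupling strengths and population sizes. For a convex lobe of length $L$ the limit is $1+2\pi/L$. For sinusoidal PRCs, one brief kick per cycle is optimal if and only if the offset of the PRC is nonnegative. We then show that large populations reach such states by themselves. For every Type-II PRC, and every bounded density of positive frequencies with extreme ratio below $2\pi/L$, sufficiently strong and brief pulses lock all the oscillators from random initial phases, with probability tending to one. A suitable transmission latency extends this to all ratios below $1+2\pi/L$. If the lobe is strictly convex, any fixed pulse with finitely many zeros, none shared with the PRC, fails at every coupling strength for large uniform populations close to this limit.
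\end{abstract}
\maketitle

\section{Introduction}

Winfree's theory of biological rhythms \cite{Win67,Win80} rests on a competition. The oscillators of a population differ in their natural frequencies, and the pulses they exchange work against these differences. The outcome depends on two measurable functions, the pulse and the phase response curve (PRC). When coupling and heterogeneity are both weak, averaging leads to models of Kuramoto type \cite{Kur84}. In the Kuramoto model any bounded spread of frequencies is overcome by enough coupling. This is not so in the Winfree model, where strong coupling can stop the oscillators altogether \cite{AS01}. It is therefore natural to ask how much heterogeneity pulses can overcome at all, and which pulses do it best.

Paz\'o and Montbri\'o \cite{PM14} made this question accessible. For a sinusoidal PRC and Lorentzian frequencies they reduced the model to two equations by the Ott-Antonsen ansatz \cite{OA08}. Their phase diagrams showed narrow pulses succeeding where wide ones fail, with an advantage that grows as the PRC approaches Type I. They proposed that this is a general phenomenon, and a possible reason why spikes are so common in nature. Gallego, Montbri\'o and Paz\'o \cite{GMP17} later found numerically that the narrowest pulses cease to be best when the offset of the PRC is negative, and they asked for methods that work beyond the Lorentzian distribution.

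The rigorous results we know of concern other regimes. Oukil, Kessi and Thieullen \cite{OKT17} proved locking for general pulses and PRCs under a stability hypothesis, with a small frequency spread and closely packed initial phases. At strong coupling, the theorems available for the standard broad pulse establish oscillator death \cite{HPR15,Ryoo26}. Waveforms that maximize a locking range have been derived for weak external forcing \cite{HTHK10,ZL12,Tan14}.

In this paper we determine the limit of \emph{complete} frequency locking, for positive natural frequencies, with no smallness assumption. Let the PRC be of Type II, with a delay lobe of length $L$.

Theorem~\ref{t1} gives the exact supremum of the frequency ratios that can be locked, whenever the lobe is unimodal. It equals $1+2\pi/L$ for convex lobes. The theorem also decides, for every Type-II PRC, whether one brief kick per cycle is optimal. For sinusoidal PRCs the answer changes precisely at zero offset.

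Theorem~\ref{t2} shows that sufficiently strong and brief pulses lock a large population from random initial phases, with high probability and for all time. It covers every bounded frequency density with ratio below $2\pi/L$, and below $1+2\pi/L$ if the pulses arrive with a suitable latency.

Theorem~\ref{t3} shows, for strictly convex lobes and uniformly distributed frequencies, that a fixed pulse falls short of the limit at every coupling, provided its zeros are finitely many and avoid those of the PRC.

The mechanism behind Theorem~\ref{t2} has well-known precedents. Strong resetting goes back to Winfree \cite{Win80}, and avalanches that absorb lagging units are familiar in integrate-and-fire models \cite{MS90,Bot96}. Nishimura and Friedman \cite{NF11,NF12} proved that resetting the leaders while advancing the laggards synchronizes identical oscillators with latency. Their pulses are instantaneous and their PRCs contain a prescribed reset zone. Here the oscillators are far from identical, the vector field is continuous, and each pulse has weight $1/N$, so the reset has to be produced collectively.

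\section{The Winfree Model}

We study the system
\begin{equation}
\dot\theta_i=\omega_i+Q(\theta_i)\,u(t),\qquad i=1,\dots,N,
\label{model}
\end{equation}
with real-valued phases, frequencies $\omega_i>0$, and
\begin{equation}
u(t)=\varepsilon h(t-\tau),\qquad h(t)=\frac1N\sum_{j=1}^N P(\theta_j(t)).
\label{field}
\end{equation}
Here $\varepsilon>0$ is the coupling strength and $\tau\ge0$ is a transmission latency. The original model has $\tau=0$. Emission starts at $t=0$, so $u=0$ for $t<\tau$. A \emph{pulse} is any $2\pi$-periodic Lipschitz function $P\ge0$ with integral $2\pi$ over a period. The pulses of Ref.~\cite{PM14} are
\begin{equation}
P_n(\theta)\propto(1+\cos\theta)^n .
\label{pn}
\end{equation}

Throughout, the PRC is of \emph{Type II} in the following sense: $Q$ is $2\pi$-periodic and $C^1$,
\begin{equation}
Q<0\ \text{on }(0,L),\qquad Q>0\ \text{on }(L,2\pi),
\end{equation}
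and $Q'(0)<0<Q'(L)$. The two intervals are the \emph{delay lobe} and the \emph{advance lobe}. We write $M=\max|Q'|$ and $\Lambda=-\min Q$. The sinusoidal PRCs of Refs.~\cite{PM14,GMP17},
\begin{equation}
Q(\theta)=\sin\beta-\sin(\theta+\beta),\qquad |\beta|<\pi/2,
\label{prc}
\end{equation}
have offset $\sin\beta$ and $L=\pi-2\beta$. Type I is the limit $\beta\to\pi/2$.

An oscillator \emph{fires} when its phase reaches a multiple of $2\pi$. A set of oscillators is \emph{locked} if their phases tend to $+\infty$ and their differences stay bounded.

It is useful to consider Eq.~\eqref{model} for an arbitrary \emph{signal}, meaning any piecewise continuous $u\ge0$. We call $\int_Iu\,dt$ the \emph{kick} delivered in the time interval $I$. Two facts hold for every signal.

(F1) Zeros of $Q$ are crossed only forward. The velocity is at most $\omega$ in the delay lobe and at least $\omega$ in the advance lobe. In particular, successive firings are at least $L/\omega$ apart.

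(F2) Solutions with the same frequency keep their order, also after shifts by $2\pi$, and so stay within bounded distance. If $y$ has a larger frequency than $x$, then $y-x$ crosses multiples of $2\pi$ only upward.

\section{Limit of frequency heterogeneity}

We say that a ratio $r>1$ is \emph{lockable} if some signal locks two oscillators whose frequencies have ratio $r$. Let $\Gamma$ be the supremum of the lockable ratios. It bounds the heterogeneity of every locked solution of Eqs.~\eqref{model} and \eqref{field}, whatever $P$, $\varepsilon$, $\tau$ and $N$ are.

A first candidate for $\Gamma$ comes from one instantaneous kick per cycle. Such a kick shifts a phase by an amount between $-L$ and $2\pi-L$. Locking with period $T$ then requires $L\le\omega T\le2\pi+L$, which allows ratios up to
\begin{equation}
\Gamma_0=1+\frac{2\pi}{L}.
\end{equation}

We call the delay lobe \emph{unimodal} if $Q$ is strictly decreasing and then strictly increasing on $[0,L]$. In that case, for $0\le\lambda\le\Lambda$, let $\theta_-(\lambda)\le\theta_+(\lambda)$ be the solutions of $Q=-\lambda$ in $[0,L]$.

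\begin{theorem}\label{t1}
Let $Q$ be of Type II.

(i) A ratio $r>1$ is lockable if and only if $r<\Gamma$, and $\Gamma\ge\Gamma_0$. If $r\ge\Gamma$, then under any signal the fast phase $y$ and the slow phase $x$ satisfy $y\ge2x-\mathrm{const}$.

(ii) $\Gamma=\Gamma_0$ if and only if
\begin{equation}
Q(\Gamma_0x)\ge\Gamma_0\,Q(x)\quad\text{for }0<x<L.
\label{crit}
\end{equation}
This holds if $Q$ is convex on $[0,L]$, and it holds with strict inequality if $Q$ is strictly convex there.

(iii) If the delay lobe is unimodal, then $r$ is lockable if and only if, for some $\lambda,\lambda'\in[0,\Lambda]$,
\begin{equation}
r\left[\theta_+(\lambda'/r)-\theta_-(\lambda/r)\right]<2\pi+\theta_+(\lambda')-\theta_-(\lambda).
\label{formula}
\end{equation}

(iv) If the lobe is unimodal or \eqref{crit} holds, then every $r\in(1,\Gamma)$ is the ratio $\max\omega_i/\min\omega_i$ of a completely locked solution of the Winfree model with $\tau=0$, for some $P$, $\varepsilon$ and $N$.
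\end{theorem}

After rescaling time, $x$ and $y$ have frequencies $1$ and $r$. We first reduce locking to a single passage of $x$ through the delay lobe.

\begin{lemma}\label{steer}
The ratio $r$ is lockable if and only if some signal steers $(x,y)$ from $(0,0)$ to a state with $x=L$ and $y<2\pi+L$.
\end{lemma}

\begin{proof}
Suppose that there is no such signal. Let $x$ traverse a delay lobe, starting with $y-x\ge2\pi j$. Comparison with the fast solution that starts exactly at $x+2\pi j$ gives $y-x\ge2\pi(j+1)$ at the exit. By (F2) this gain is never lost. Hence $y-x\ge x-\mathrm{const}$, and there is no locking.

Suppose that there is such a signal. We append a short pause ($u=0$), after which $L<x<y<2\pi+L$. By continuity there is $\alpha>0$ such that the same is true for $x(0)=0$ and every $y(0)\in[0,\alpha]$.

We then apply a constant signal $U$ until $x=2\pi$. Its kick is $\int^{2\pi}U\,dx/(1+UQ)$, which diverges as $U\to\infty$ because $Q(2\pi)=0$. On any compact part of $(2\pi,2\pi+L)$ we have $\dot y\le-cU$ for large $U$, with $c>0$. Thus, for large $U$, the process ends with $2\pi<y\le2\pi+\alpha/2$. Periodic repetition of the whole signal locks the pair.
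\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
(i) For a given signal, $x$ does not depend on $r$, while $y$ is continuous and increasing in $r$. By Lemma~\ref{steer} the lockable ratios form an open interval $(1,\Gamma)$. The steering signal $u=0$ works for $r<\Gamma_0$. The last assertion was obtained in the proof of the lemma.

(ii) The quantity $z=y-rx$ obeys
\begin{equation}
\dot z=u\left[Q(rx+z)-rQ(x)\right].
\label{z}
\end{equation}
For $r=\Gamma_0$, steering means passing from $z=0$ at $x=0$ to $z<0$ at $x=L$. Under \eqref{crit} we have $\dot z\ge-Mu|z|$, and Gronwall's inequality forbids this. If \eqref{crit} fails at $x_0$, we pause until $x=x_0$, apply $u=1$ for a short time, and pause again. This makes $z$ negative, so $\Gamma_0$ is lockable and $\Gamma>\Gamma_0$.

Now let $Q$ be convex on $[0,L]$. If $\Gamma_0x\le L$, then \eqref{crit} follows from convexity and $Q(0)=0$. If $L\le\Gamma_0x\le2\pi$, its left side is nonnegative and its right side is negative. If $\Gamma_0x\ge2\pi$, we write $x=L-\xi$. Then $\Gamma_0x-2\pi=L-\Gamma_0\xi$, and \eqref{crit} follows from convexity and $Q(L)=0$. Strict convexity makes all three cases strict.

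(iii) Assume \eqref{formula}. By continuity we may take $\lambda,\lambda'\in(0,\Lambda)$. A long plateau $u=r/\lambda$ carries $(x,y)$ from $(0,0)$ arbitrarily close to the equilibrium $(\theta_-(\lambda/r),\theta_-(\lambda))$. We then pause until $x$ slightly exceeds $\theta_+(\lambda'/r)$. By \eqref{formula} we still have $y<2\pi+\theta_+(\lambda')$. Finally we apply $u=r/\lambda'$. Now $x$ advances to $L$, while $y$ cannot cross its equilibrium $2\pi+\theta_+(\lambda')$. This is the required steering.

Conversely, let \eqref{formula} fail for all $\lambda,\lambda'$. This means that $A\ge B$, where
\begin{align*}
A&=\min_\lambda\left[\theta_-(\lambda)-r\theta_-(\lambda/r)\right],\\
B&=\max_\lambda\left[2\pi+\theta_+(\lambda)-r\theta_+(\lambda/r)\right].
\end{align*}
The choice $\lambda=0$ shows that $A\le0$ and $B\ge2\pi+L-rL$. By (F1) and (F2), a steering trajectory would remain in the strip $0\le x\le L$, $x\le y\le x+2\pi$.

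Consider a point of the strip where $Q(y)<rQ(x)$. Then $y$ is in a delay lobe, and $\lambda=|Q(y)|$ exceeds $r|Q(x)|$. There are two cases.

If $x\le y<L$, unimodality places $x$ before the minimum of $Q$. Hence $x<\theta_-(\lambda/r)$ and $y\ge\theta_-(\lambda)$, so $z>A$.

If $0<y-2\pi\le x$, it places $x$ after the minimum. Hence $x>\theta_+(\lambda/r)$ and $y\le2\pi+\theta_+(\lambda)$, so $z<B\le A$.

It follows that $Q(y)\ge rQ(x)$ at all points of the strip with $z=A$. The same inequality holds on the upper edge $y=x+2\pi$. A point of the strip with $z<A$ lies below one of these points, at vertical distance at most $A-z$. Therefore $\dot z\ge-Mu(A-z)$ whenever $z<A$. Since $z(0)=0\ge A$, we get $z\ge A$ throughout. At $x=L$ this gives $y\ge rL+B\ge2\pi+L$, so steering is impossible.

(iv) The steering signals used in (i) and (iii), completed as in Lemma~\ref{steer}, are piecewise constant and keep $\dot x$ bounded below by a positive constant. They can therefore be written as $u=W(x)$, where $W\ge0$ is a periodic step function and $\inf(1+WQ)>0$. While $x$ goes from $0$ to $2\pi$, the equation
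\[
\frac{dy}{dx}=\frac{r+W(x)Q(y)}{1+W(x)Q(x)}
\]
sends every $y\in[0,\alpha]$ to a value at most $2\pi+\alpha/2$.

We choose a Lipschitz function $\varepsilon P$ with $0\le\varepsilon P\le W$, close to $W$ in $L^1$. The denominator keeps a fixed positive lower bound, and the final value of $y$ changes by less than $\alpha/4$. Now take $N-1$ oscillators of frequency $1$ with a common phase $x$, and one oscillator of frequency $r$. Then $u=\varepsilon P(x)+O(1/N)$. For large $N$, each revolution of $x$ takes a finite time and maps $y\in[0,\alpha]$ into $[2\pi,2\pi+\alpha]$. The solution is locked.
\end{proof}

\begin{corollary}\label{sine}
For the PRC \eqref{prc} with $\beta\ge0$,
\begin{equation}
\Gamma=\Gamma_0=\frac{3\pi-2\beta}{\pi-2\beta}.
\end{equation}
For $\beta<0$ we have $\Gamma>\Gamma_0$, and $\Gamma$ is the unique root larger than $1$ of
\begin{equation}
(\Gamma+1)\cos\frac{2\pi}{\Gamma+1}=(\Gamma-1)\sin\beta .
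\label{neg}
\end{equation}
\end{corollary}

\begin{proof}
For $\beta\ge0$, $Q''=\sin(\theta+\beta)$ is positive on $(0,L)$, and part (ii) applies. For $\beta<0$ we have $Q''(0)<0$, so \eqref{crit} fails at small $x$.

To find $\Gamma$ in that case, define $\alpha,\gamma\in[0,\pi]$ by $\cos\alpha=\sin\beta+\lambda/r$ and $\cos\gamma=\sin\beta+\lambda$. Then $\theta_\pm(\lambda/r)=L/2\pm\alpha$ and $\theta_\pm(\lambda)=L/2\pm\gamma$, so \eqref{formula} becomes $\min_\lambda(r\alpha-\gamma)<\pi$. The derivative of $r\alpha-\gamma$ is $1/\sin\gamma-1/\sin\alpha$, which has the sign of $\cos\alpha+\cos\gamma$. The minimum is thus at $\gamma=\pi-\alpha$, that is, at $\lambda=2r|\sin\beta|/(r+1)<\Lambda$. The condition now reads
\[
(r+1)\arccos\left(\frac{r-1}{r+1}\sin\beta\right)<2\pi .
\]
The left side increases from $\pi$ to $\infty$ for $r>1$, which gives \eqref{neg}.
\end{proof}

For example, with $Q=-\sin\theta$ no signal can lock two frequencies in ratio $3$, and every smaller ratio can be locked. For $\beta=1$ the limit is about $6.50$. For $\beta<0$ the best steering uses long plateaus of finite height. This change at zero offset parallels the numerical finding of Ref.~\cite{GMP17}, which concerns a different quantity, the threshold of partial synchronization for Lorentzian frequencies.

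\section{Self-organization by brief pulses}

Part (iv) of Theorem~\ref{t1} uses a specially designed pulse, population and initial state. We now remove these three choices.

We call a pulse \emph{$w$-brief} if, for $|\theta|\le\pi$,
\begin{equation}
|\theta|P(\theta)\le2\pi,\qquad P(\theta)\le w\ \text{ when }|\theta|\ge w .
\label{brief}
\end{equation}
The first condition holds for any pulse that decreases on both sides of $\theta=0$. For each $w>0$, the pulse $P_n$ is $w$-brief for all large $n$.

Let $g$ be a bounded probability density with compact support in $(0,\infty)$, and let $a<b$ be the extreme points of the support. The frequencies are drawn from $g$ and the initial phases uniformly, all independently. For a latency $0\le\tau<L/b$ we put
\begin{equation}
T_0=\frac{2\pi}{b}+\tau,\qquad \omega_c=\frac{L}{T_0}.
\end{equation}
If all phases start from zero, the pulses of the fastest oscillators arrive at time $T_0$. By then the oscillators with $\omega>\omega_c$ have left the first delay lobe.

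We assume that \emph{$\omega_c$ is not in the support of $g$}. Let $a_1$ be the smallest point of the support above $\omega_c$, and set
\begin{equation}
T=\tau+\min(2\pi/a_1,\,T_0).
\end{equation}

\begin{theorem}\label{t2}
Let $Q$ be of Type II, and let $g$ and $\tau$ be as above. For each $\eta>0$ there is $\varepsilon_0$ with the following property. For $\varepsilon\ge\varepsilon_0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, with probability at least $1-C_\varepsilon e^{-c_\varepsilon N}$, these statements hold for all $e^{-\varepsilon^2}$-brief pulses.

(i) The oscillators with $\omega_i>\omega_c$ are locked. Those with $\omega_i<\omega_c$ have bounded phases.

(ii) There are times $t_0<t_1<\cdots$ with $|t_{k+1}-t_k-T|\le\eta$ at which all oscillators, except for a fixed set of at most $\eta N$, are within $\eta$ of a multiple of $2\pi$. For $\omega_i>\omega_c$ the sequence $\theta_i(t_k)-2\pi k$ is bounded.
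\end{theorem}

No relation between the pulse width and $N$ is required. Combining the two theorems gives a sharp threshold.

\begin{corollary}\label{iff}
Let $Q$ be of Type II and $g$ a bounded density with extreme points $0<a<b$. If $b/a<1+2\pi/L$, then for a suitable latency, all large $\varepsilon$, and all $n\ge n_0(\varepsilon)$, the pulse $P_n$ locks the entire population with probability tending to one as $N\to\infty$. If $b/a<2\pi/L$, one can take $\tau=0$.

If \eqref{crit} holds and $b/a>1+2\pi/L$, then with probability tending to one no pulse, coupling, latency or initial state locks the entire population.
\end{corollary}

\begin{proof}
We have $\omega_c<a$ exactly when $\tau>L/a-2\pi/b$. This is compatible with $0\le\tau<L/b$ when $b/a<\Gamma_0$, and with $\tau=0$ when $b/a<2\pi/L$. The last statement follows from Theorem~\ref{t1}, since the extreme sampled frequencies tend to $a$ and $b$.
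\end{proof}

The rest of this section proves Theorem~\ref{t2}. The main danger is that too many oscillators enter the pulse together and hold one another there, which is how strong coupling causes death. We show that heterogeneity prevents this.

\subsection{Resetting}

On the interval $J_\rho=[L-2\pi+\rho,\,L-\rho]$, with $\rho>0$ small, every solution satisfies
\begin{equation}
\frac{d|\theta|}{dt}\le\omega-u|Q(\theta)|.
\label{abs}
\end{equation}

\begin{lemma}\label{reset}
Given $\rho,\eta,\bar\omega>0$, there is $K_0$ such that any time interval $I$ of length at most $1$, with kick at least $K_0$, contains a time $t$ with the following property. Every solution with $0<\omega\le\bar\omega$ that stays in $J_\rho$ during $I$ has $|\theta(t)|\le\eta$.
\end{lemma}

\begin{proof}
Let $m>0$ be a lower bound for $|Q|$ on the part of $J_\rho$ where $|\theta|\ge\eta/2$. Divide $I$ into $\lceil2\bar\omega/\eta\rceil$ equal parts. If $K_0$ is large, one part has kick greater than $(2\pi+\eta)/m$. By \eqref{abs}, each solution has $|\theta|<\eta/2$ at some time in that part. Hence $|\theta|\le\eta$ at its right endpoint.
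\end{proof}

We now fix the constants. Let $a_0$ be the largest point of the support of $g$ below $\omega_c$. If there is none, everything involving $a_0$ is to be omitted. Choose $\rho>0$ so small that $Q'\le-\rho$ on $[-2\rho,2\rho]$, $Q'\ge\rho$ on $[L-2\rho,L+2\rho]$, and
\begin{equation}
\begin{split}
\min(2\pi,\,a_1T_0)&\ge L+3\rho,\\
\max(b\tau,\,a_0T_0)&\le L-3\rho .
\end{split}
\label{margin}
\end{equation}
Next take $\eta$ small, then $\varepsilon$ large, and put $w=e^{-\varepsilon^2}$. The symbols $O(\eta)$ and $o(\eta)$ denote bounds that depend only on $Q$, $g$ and $\tau$. The positive constants $c$ and $C$ may also depend on $\eta$, but never on $\varepsilon$, $N$, $P$ or time. It suffices to prove the theorem with $O(\eta)$ in place of $\eta$.

Divide the space of pairs $(\omega,\theta(0))$ into finitely many rectangular cells with sides at most $w$. By Hoeffding's inequality, with the probability stated in the theorem, the fraction of oscillators in each cell is between one half and twice the probability of that cell. We work on this event, and from here on the argument is deterministic.

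In particular, a frequency interval of length $\ell\ge w$ contains a fraction at most $C\ell$. Also, each of the following four conditions is met by a fraction at least $c$ (phases are taken modulo $2\pi$):
\begin{equation}
\begin{aligned}
&\theta_i(0)\in(-a\eta,0),&&\theta_i(\tau)\in(-a\eta,0),\\
&\omega_i\in[b-\eta,b],&&\omega_i\in[a_1,a_1+\eta].
\end{aligned}
\label{groups}
\end{equation}
Here we used $\theta_i(\tau)=\theta_i(0)+\omega_i\tau$.

\subsection{The kick counts the firings}

Let $\mu(t)$ be the fraction of oscillators at distance at most $w$ from $2\pi\mathbb Z$, and let
\[
t^*=\inf\{t\ge0:\ \mu(t)>\varepsilon^{-3}\}.
\]
We shall prove that $t^*=\infty$. Define
\[
K(t)=\int_0^tu\,dt',\qquad S(t)=\frac{2\pi\varepsilon}{N}\sum_i\frac{\lfloor\theta_i(t)/2\pi\rfloor}{\omega_i}.
\]
The function $S$ is a weighted count of firings. By (F1), $0\le S(t)-S(s)\le C\varepsilon(1+t-s)$ for $s\le t$.

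To compare $K$ with $S$, put $\Pi(\theta)=\int_\pi^\theta P$ and $E=(\varepsilon/N)\sum_i\Pi(\theta_i)/\omega_i$. Equation~\eqref{model} gives the identity
\begin{equation}
\dot E=\varepsilon h+u\,\frac{\varepsilon}{N}\sum_i\frac{P(\theta_i)Q(\theta_i)}{\omega_i}.
\label{balance}
\end{equation}
By \eqref{brief} and $Q(0)=0$, the functions $PQ$ and $\Pi(\theta)-2\pi\lfloor\theta/2\pi\rfloor$ are bounded by $C$ everywhere. At distance greater than $w$ from $2\pi\mathbb Z$ they are bounded by $Cw$. Before $t^*$, therefore, both $E-S$ and the coefficient of $u$ in \eqref{balance} are at most $C\varepsilon^{-2}$ in modulus. Integration gives, for $0\le s\le t<t^*$,
\begin{multline*}
\left|K(t+\tau)-K(s+\tau)-S(t)+S(s)\right|\\
\le C\varepsilon^{-2}\left[1+K(t)-K(s)\right].
\end{multline*}

Fix $t'<t^*$, and let $D$ be the largest kick in a subinterval of $[0,t'+\tau]$ of length at most $1$. Then $D\le C\varepsilon+C\varepsilon^{-2}(1+D)$, so $D\le C\varepsilon$. Consequently, before $t^*$,
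\begin{equation}
K(t)-K(s)\le C\varepsilon(1+t-s),
\label{upper}
\end{equation}
and
\begin{multline}
\left|K(t+\tau)-K(s+\tau)-S(t)+S(s)\right|\\
\le C(1+t-s)/\varepsilon .
\label{count}
\end{multline}
Thus, if a fraction $c$ of the population fires in a bounded time interval, a kick of at least $c\varepsilon$ arrives in that interval shifted by $\tau$. Also, by \eqref{upper}, over bounded times up to $t^*$ the solutions driven by $u$ depend on $(\omega,\theta(0))$ with Lipschitz constant $e^{C\varepsilon}$.

Each step below uses these estimates only for a bounded further time. We denote by $C_0$ a common bound for these times.

\subsection{The first volley}

Suppose that $t^*>C_0$. Let $X(t,\omega)$ be the solution with frequency $\omega$, driven by the actual signal $u$, that starts from $X(\tau,\omega)=0$. It is nonnegative and increasing in $\omega$. We show that almost all oscillators become trapped between nearby members of this family.

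The first group in \eqref{groups} fires before time $\eta$. So $[\tau,\tau+\eta]$ splits into three consecutive intervals $I_1,I_2,I_3$, each with kick at least $c\varepsilon$. Call an oscillator \emph{exceptional} if it stays within $\rho$ of $L$, modulo $2\pi$, throughout $I_1$. Call it \emph{regular} otherwise.

If a cell contains an exceptional oscillator, all solutions starting in that cell stay within $2\rho$ of $L$ throughout $I_1$. There $Q'\ge\rho$, so for each $\omega$ the initial phases with this property have measure at most $Ce^{-c\varepsilon}$. Hence the exceptional fraction is at most $Ce^{-c\varepsilon}$.

After a shift by a multiple of $2\pi$, a regular oscillator is in $J_\rho$ at some time of $I_1$. By (F1) it stays in $J_{\rho/2}$ until $\tau+\eta$. Lemma~\ref{reset} applied to $I_2$, followed by \eqref{abs}, shows that $|\theta_i|=O(\eta)$ from the end of $I_2$ until $\tau+2\eta$. The same bound holds for $X$. Since $Q'\le-\rho$ in this region, the kick in $I_3$ gives
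\[
|\theta_i-X(\cdot,\omega_i)|\le\eta\delta\quad\text{at time }\tau+\eta,
\]
where $\delta=e^{-c\varepsilon}$ for a suitable $c$, now fixed.

On $[\tau+\eta,\tau+2\eta]$ the difference $d=X(\cdot,\omega_i+\delta)-\theta_i$ satisfies $\dot d\ge\delta$ whenever $d\le0$, because $Q$ is decreasing there. It starts at or above $-\eta\delta$, so it ends nonnegative. The same argument applies with $\omega_i-\delta$. By (F2), every regular oscillator obeys
\begin{equation}
X(t,\omega_i-\delta)\le\theta_i(t)\le X(t,\omega_i+\delta)
\label{sandwich}
\end{equation}
for all $t\ge\tau+2\eta$.

\subsection{One cycle of the rhythm}

Let $B_1=[a_1-\delta,b+\delta]$, $B_0=[a-\delta,a_0+\delta]$ and $\mathcal B=B_0\cup B_1$. Put $X_k=X-2\pi k$ on $B_1$ and $X_k=X$ on $B_0$. We construct times $t_k\ge2\tau+2\eta$ and $s_k$, with $|t_k-s_k|\le\sqrt\eta$, such that for all $\omega\in\mathcal B$
\begin{subequations}\label{state}
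\begin{align}
|X_k(t_k,\omega)-\omega(t_k-s_k)|&\le\eta,\label{state1}\\
X_k(t_k-\tau,\omega)&\ge0.\label{state2}
\end{align}
\end{subequations}
The first condition says that the population looks as if it had left zero together at time $s_k$. The second says that the pulses of the regular oscillators have all arrived. The following observation keeps errors from accumulating.

\emph{Alignment.} Suppose that an interval of length $O(\eta)$ ending at $t_k$ has kick at least $c\varepsilon$, and that all the $X_k(\cdot,\omega)$ stay in $J_\rho$ during it. Then \eqref{state1} holds for some $s_k=t_k+O(\eta)$.

Indeed, Lemma~\ref{reset} gives a time in this interval at which $|X_k|\le\eta^2$ on $\mathcal B$. From then until $t_k$ we have $|X_k|=O(\eta)$. The function $\zeta=X_k(t,\omega)/\omega-X_k(t,b)/b$ starts at $O(\eta^2)$ and satisfies
\[
\dot\zeta=u\left[Q'(0)\zeta+o(\eta)\right].
\]
Since $Q'(0)<0$, it remains $o(\eta)$, however large $u$ is. We take $s_k=t_k-X_k(t_k,b)/b$.

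\emph{Start.} Let $t_0=2\tau+2\eta$. The second group in \eqref{groups} delivers a kick $c\varepsilon$ in $[2\tau,t_0]$. Until $t_0$ we have $0\le X\le b\tau+O(\eta)$, so $X\in J_\rho$. Alignment gives \eqref{state} for $k=0$.

Now assume \eqref{state} for some $k$, with $t^*>t_k+C_0$. We shift time so that $s_k=0$.

\emph{Free rotation.} Let $t_F>t_k$ be the first time at which some $X_k(\cdot,\omega)$, $\omega\in\mathcal B$, reaches $2\pi$. By \eqref{sandwich} and \eqref{state2}, no regular oscillator fires in $(t_k-\tau,t_F)$. The exceptional ones add at most $C\varepsilon e^{-c\varepsilon}$ to $S$ in a bounded time. By \eqref{count}, the kick between $t_k$ and $\min(t_F+\tau,T_0+1)$ is at most $C/\varepsilon$. In this interval,
\begin{equation}
|X_k(t,\omega)-\omega t|\le2\eta .
\label{free}
\end{equation}
It follows that $t_F=2\pi/b+O(\eta)$, so \eqref{free} holds up to $t_A=t_F+\tau=T_0+O(\eta)$. By \eqref{margin}, $X_{k+1}(t_A,\omega)\in J_{2\rho}$ for every $\omega\in\mathcal B$.

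\emph{The volley.} For $\omega\in B_1$, let $\phi(\omega)$ be the time at which $X_k(\cdot,\omega)$ reaches $2\pi$. From \eqref{free}, and from (F1) after $t_A$,
\[
\min(2\pi/\omega,T_0)-O(\eta)\le\phi(\omega)\le2\pi/\omega+O(\eta).
\]
The regular members of the third group in \eqref{groups} thus fire in $[t_F,t_F+O(\eta)]$. They deliver a kick $c\varepsilon$ in $[t_A,t_A+O(\eta)]$, during which all the $X_{k+1}$ remain in $J_\rho$. Lemma~\ref{reset} gives a time $t_B$ in this interval with $|X_{k+1}(t_B,\omega)|\le\eta$ on $\mathcal B$. Hence $\phi(\omega)\le t_B+\eta/\omega$, and
\begin{equation}
\phi(\omega)=\min(2\pi/\omega,\,T_0)+O(\eta).
\label{fire}
\end{equation}

\emph{The last pulses.} Set $t_{k+1}=\phi(a_1-\delta)+\tau=T+O(\eta)$. Then \eqref{state2} holds for $k+1$. Since $t_{k+1}\le t_B+\tau+O(\eta)$, between $t_B$ and $t_{k+1}$ we have $-\eta\le X_{k+1}\le b\tau+O(\eta)$. So all the $X_{k+1}$ stay in $J_\rho$ throughout $[t_A,t_{k+1}]$.

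By \eqref{fire}, the regular members of the fourth group in \eqref{groups} deliver a kick $c\varepsilon$ in a final part of this interval, of length $O(\eta)$. Alignment gives \eqref{state1} for $k+1$. None of the constants in this cycle depends on $k$, so the induction continues as long as $t^*>t_k+C_0$.

\subsection{The pulse never becomes crowded}

Suppose that $t^*$ is finite. The function $\mu$ is upper semicontinuous and takes finitely many values, so $\mu(t^*)>\varepsilon^{-3}$. The bound \eqref{upper} holds up to $t^*$ by continuity.

First let $t^*\le C_0$. If a cell contains an oscillator counted in $\mu(t^*)$, all its solutions are within $we^{C\varepsilon}$ of $2\pi\mathbb Z$ at $t^*$. For each $\omega$, the circle map $\theta(0)\mapsto\theta(t^*)$ has derivative at least $e^{-C\varepsilon}$. Therefore $\mu(t^*)\le we^{C\varepsilon}<\varepsilon^{-3}$, a contradiction.

Otherwise $t_k\le t^*\le t_k+C_0$ for some $k$ for which \eqref{state} holds. By (F1), $|X_k(t^*,\omega)|\le C$ on $\mathcal B$. So at most $C$ different multiples of $2\pi$ have a regular oscillator within distance $w$. Moreover, by \eqref{upper},
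\[
\partial_\omega X(t^*,\omega)=\int_\tau^{t^*}\!\exp\left(\int_s^{t^*}\!uQ'(X)\,dt\right)ds\ge e^{-C\varepsilon}.
\]
If two regular oscillators are within $w$ of the same multiple of $2\pi$, then by \eqref{sandwich} their frequencies differ by at most $2\delta+2we^{C\varepsilon}\le3\delta$. Adding the exceptional oscillators, we find $\mu(t^*)\le Ce^{-c\varepsilon}<\varepsilon^{-3}$. This is again a contradiction.

Hence $t^*=\infty$, and \eqref{state} holds for all $k$, with $t_k-s_k=O(\eta)$ and $t_{k+1}-t_k=T+O(\eta)$. By \eqref{sandwich}, the regular oscillators are within $O(\eta)$ of $2\pi\mathbb Z$ at each $t_k$. By (F2), every oscillator, exceptional or not, stays within bounded distance of $X(\cdot,\omega_i)$. Finally, $|X_k|\le C$ on $[t_k,t_{k+1}]$. This proves Theorem~\ref{t2}. \hfill$\square$

\section{Pulses of fixed width}

In Corollary~\ref{iff} the width of the pulse is chosen after the population. We finish by showing that this order matters.

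\begin{theorem}\label{t3}
Let the frequencies be independent and uniform on $[a,b]$, with $a>0$. In each case below, with probability tending to one as $N\to\infty$, no coupling strength, latency or initial state locks the entire population.

(i) $Q$ is of Type II and satisfies \eqref{crit} strictly, $P$ has finitely many zeros on the circle, $P(0)P(L)>0$, and $b/a>\Gamma_0-\kappa$. Here $\kappa>0$ depends only on $P$ and $Q$.

(ii) $Q$ is given by \eqref{prc} with $\pi/4\le\beta<\pi/2$, $P=P_n$, and $b/a>2\sin^{-2n}(1/40)$.
\end{theorem}

Part (i) applies to every $P_n$ when $0<\beta<\pi/2$. Together with Corollary~\ref{iff}, it yields populations that $P_n$ cannot lock, although much briefer pulses with latency lock them from random phases.

The bound in part (ii) is crude, but it does not depend on $\beta$. Brief pulses without latency lock all ratios below $2\pi/(\pi-2\beta)$, which diverges as the PRC approaches Type I. For complete locking, this proves the trend reported in Ref.~\cite{PM14}.

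The proof has two steps. Locking a wide range of frequencies needs a signal of high contrast, and a locked population cannot produce such a signal with a fixed pulse.

\begin{lemma}\label{contrast}
Suppose that a signal locks the ratio $r$, and that $0<u_0\le u\le Hu_0$ at all large times. Then $r\le H$. If \eqref{crit} is strict, then also $r\le\Gamma_0-\kappa$, with $\kappa>0$ depending only on $Q$ and $H$.
\end{lemma}

\begin{proof}
Take the frequencies to be $1$ and $r$. Since $x$ keeps passing the minimum of $Q$, we have $u_0<1/\Lambda$. With $K=\int u\,dt$ as the time variable,
\[
\frac{dx}{dK}\le\frac1{u_0}+Q(x),\qquad \frac{dy}{dK}\ge\frac{r}{Hu_0}+Q(y).
\]
The period $\int_0^{2\pi}d\theta/(\nu+Q)$ is strictly decreasing in $\nu>\Lambda$. So $y-x$ is unbounded if $r>H$.

For the second claim, suppose that $\Gamma_0-\kappa<r<\Gamma_0$, with $\kappa\le\Gamma_0-2$. We have $u\le U=H/\Lambda$ at large times. By (F2), after a shift of $y$, the difference $d=y-x$ eventually stays in $(0,2\pi)$. Put $\gamma=\min(1,1/(2MU))$. Whenever $d$ is within $\gamma$ of $0$ or $2\pi$, we have $\dot d\ge1/2$. So eventually
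\begin{equation}
\gamma\le d\le2\pi-\gamma .
\label{gap}
\end{equation}

Let $x_0=\gamma/(3\Gamma_0)$. By strictness of \eqref{crit}, for small $\kappa$ we have $Q(rx)\ge rQ(x)$ on $[x_0,L-x_0]$. Follow a late passage of $x$ from $0$ until it first reaches $L-x_0$, shifting both phases by the same multiple of $2\pi$. The quantity $z=d-(r-1)x$ is positive whenever $x\le x_0$, by \eqref{gap}. Elsewhere $\dot z\ge-Mu|z|$, by \eqref{z}. So $z$ stays positive, and at the end
\[
d>(r-1)(L-x_0)\ge2\pi-\kappa L-\gamma/3 .
\]
For $\kappa<2\gamma/(3L)$ this contradicts \eqref{gap}.
\end{proof}

\begin{lemma}\label{sep}
Let $x$ and $y$ be locked, with frequency ratio $r>1$. At all large times at which they lie in the same lobe of the circle, the integral of $1/|Q|$ over the arc of that lobe between them is at least $(\ln r)/M$.
\end{lemma}

\begin{proof}
Let $D=\int_x^yd\theta/|Q|$, with $y$ the faster oscillator and both phases reduced to the lobe. The signal cancels from its derivative:
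\[
\dot D=\frac{r}{|Q(y)|}-\frac1{|Q(x)|}.
\]
Since $|\ln(Q(y)/Q(x))|\le M|D|$, we have $\dot D>0$ whenever $|D|<(\ln r)/M$.

By (F2), at large times the two phases never coincide on the circle. So $D$ keeps its sign during each common stay in a lobe. If $D>0$, the stay began when $x$ entered, with $D=+\infty$, and $D$ cannot have fallen below $(\ln r)/M$. If $D<0$, the stay ends when $x$ leaves, with $D=-\infty$, and $D$ cannot have been above $-(\ln r)/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
We may assume $b\ge2a$. Let $m\ge1$ bound the number of zeros of $P$. Each zero lies inside a lobe. Surround it by an open arc with $M\int d\theta/|Q|\le1/(8m)$, and let $p>0$ be the minimum of $P$ outside these arcs.

An interval of length $1/(8m)$ in $\ln\omega$ has probability at most $1/(4m)$. By the Glivenko-Cantelli theorem, with probability tending to one no such interval holds more than a fraction $1/(2m)$ of the population.

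Suppose that the population is locked. By Lemma~\ref{sep}, at large times the oscillators in any one arc belong to such an interval. So at least half of the population is outside all the arcs, and $p/2\le h\le\max P$. Lemma~\ref{contrast} applies with $H=2\max P/p$, which is independent of $\varepsilon$, $\tau$, $N$, $a$ and $b$. Since the sampled frequency ratio tends to $b/a$, this proves (i).

In case (ii), $M=m=1$ and the zero is at $\pi$. On the arc $|\theta-\pi|<1/20$ we have $Q>1$, so this arc is admissible for all the values of $\beta$ considered. It gives $H=2\sin^{-2n}(1/40)$, and the bound $r\le H$ completes the proof.
\end{proof}

\section{Conclusions}

A Type-II PRC with a unimodal delay lobe sets an exact limit on the frequency ratio that nonnegative signals can lock, given by Eq.~\eqref{formula}. For a convex lobe the limit is $1+2\pi/L$. It depends only on the length of the lobe, which can be read from a measured PRC. Beyond it, the fastest oscillator fires at least twice as often as the slowest. Below it, strong brief pulses with a suitable latency lock a large population from random phases, and no latency is needed below $2\pi/L$. The advantage of spikes observed in Ref.~\cite{PM14} is thus tied neither to sinusoidal PRCs nor to Lorentzian frequencies.

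Several questions remain. Like Ref.~\cite{PM14}, we have taken the phase model as given at strong coupling, where it need not describe an underlying limit-cycle system. The width $e^{-\varepsilon^2}$ in Theorem~\ref{t2} is sufficient but has not been optimized. We have proved locking and approximate periodicity, but not convergence to a periodic orbit. Finally, Theorem~\ref{t2} excludes unbounded supports and densities whose support contains $\omega_c$. In the latter case a thin layer of oscillators hesitates between firing and silence, and its effect on the rhythm over infinite times is open.

\begin{thebibliography}{99}
\bibitem{Win67} A.~T. Winfree, J. Theor. Biol. \textbf{16}, 15 (1967).
\bibitem{Win80} A.~T. Winfree, \emph{The Geometry of Biological Time} (Springer, New York, 1980).
\bibitem{Kur84} Y.~Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence} (Springer, Berlin, 1984).
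\bibitem{AS01} J.~T. Ariaratnam and S.~H. Strogatz, Phys. Rev. Lett. \textbf{86}, 4278 (2001).
\bibitem{PM14} D.~Paz\'o and E.~Montbri\'o, ``Low-dimensional dynamics of populations of pulse-coupled oscillators,'' Phys. Rev. X \textbf{4}, 011009 (2014); arXiv:1305.4044.
\bibitem{OA08} E.~Ott and T.~M. Antonsen, Chaos \textbf{18}, 037113 (2008).
\bibitem{GMP17} R.~Gallego, E.~Montbri\'o, and D.~Paz\'o, ``Synchronization scenarios in the Winfree model of coupled oscillators,'' Phys. Rev. E \textbf{96}, 042208 (2017); arXiv:1705.11065.
\bibitem{OKT17} W.~Oukil, A.~Kessi, and Ph.~Thieullen, ``Synchronization hypothesis in the Winfree model,'' arXiv:1507.06061.
\bibitem{HPR15} S.-Y. Ha, J.~Park, and S.~W. Ryoo, Discrete Contin. Dyn. Syst. \textbf{35}, 3417 (2015).
\bibitem{Ryoo26} S.-Y. Ryoo, ``Almost global convergence of the Winfree model,'' arXiv:2601.01203.
\bibitem{HTHK10} T.~Harada, H.-A. Tanaka, M.~J. Hankins, and I.~Z. Kiss, ``Optimal waveform for the entrainment of a weakly forced oscillator,'' Phys. Rev. Lett. \textbf{105}, 088301 (2010).
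\bibitem{ZL12} A.~Zlotnik and J.-S. Li, ``Optimal entrainment of neural oscillator ensembles,'' arXiv:1202.5080.
\bibitem{Tan14} H.-A. Tanaka, Physica D \textbf{288}, 1 (2014).
\bibitem{MS90} R.~E. Mirollo and S.~H. Strogatz, SIAM J. Appl. Math. \textbf{50}, 1645 (1990).
\bibitem{Bot96} S.~Bottani, Phys. Rev. E \textbf{54}, 2334 (1996).
\bibitem{NF11} J.~Nishimura and E.~J. Friedman, ``Robust convergence in pulse coupled oscillators with delays,'' arXiv:1105.3514.
\bibitem{NF12} J.~Nishimura and E.~J. Friedman, ``Probabilistic convergence guarantees for Type II pulse coupled oscillators,'' arXiv:1204.3209.
\end{thebibliography}

\end{document}
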